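# Tilted UVET: Exact and Minimax Guarantees for Budget Allocation under Misspecified Elasticities

Claude

*Autonomous unpublished manuscript*

## Abstract

Budgets are often divided among user cohorts by fitting power laws to value and cost and equalizing the marginal cost of a unit of value. This rule drives the Unit Value Equalization Tree (UVET) of Betlei et al. (2026). They prove an $O(\delta)$ relative value loss when levels and elasticities are wrong by a small $\delta$, the true problem is concave, and its optimum is interior. We determine the rule's **exact worst-case ratio**. Our formula needs neither concavity nor interiority, does not depend on the number of cohorts, and covers every tolerance that keeps costs increasing. For small $\delta$ the worst-case loss is $K\delta^2+O(\delta^3)$ with an explicit $K$. UVET is not always minimax, but tilting each cohort's price by one scalar gives a rule that is **exactly minimax** among budget-calibrated path rules. Finally, we remove the assumption that the price is calibrated on true costs. Under a hard budget, a loss of order $\delta$ is unavoidable without feedback, one reading of total spend reduces it to order $\delta^2$, and no fixed number of linear measurements improves that order.

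## 1 Introduction

Suppose an advertiser has fitted response curves to a few audience segments and must now choose a bid multiplier for each. The fitted curves are power laws and the real ones are not. Errors in the value curves send money to the wrong segment, and errors in the cost curves change how much money each decision uses. The advertiser wants to know how much value is at risk, and whether another rule would risk less.

Earlier answers are of two kinds. *Local analyses* assume small errors and a well-behaved true problem. Theorem 1 of Betlei et al. (2026) is of this kind, as is the classical principle that small errors near a smooth optimum have a second-order cost (Akerlof and Yellen, 1985; Bonnans and Shapiro, 2000). *Sharp global bounds* exist for narrower uncertainty: a common exponent with constant multiplicative errors (Cargo and Shisha, 1962; Ye and Yoganarasimhan, 2026), or monotone demands under a known resource constraint (Albrecht et al., 2026).

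We solve the worst-case problem in the full model of Betlei et al., where exponents differ across cohorts and both value and cost carry errors that vary with the treatment. The analysis attaches one convex function $R_\tau(\theta)$ to each pair of exponents $\tau$. The worst-case ratio of UVET is $\min_\theta\max_\tau R_\tau(\theta)$. Exchanging the minimum and the maximum gives the guarantee of the tilted rule.

**Contributions**

- **Exact robustness.** Theorem 1 gives the worst-case ratio of UVET, and two cohorts suffice to approach it. Theorem 2 extracts the sharp $\delta^2$ coefficient and identifies when the loss becomes linear in $\delta$. Proposition 3 gives the sharp first-order allocation error.
- **A minimax rule.** Theorem 3 shows that no path rule has a better worst-case ratio than tilted UVET. Section 4 gives an example where tilting improves the leading term of the loss.
- **The cost of calibration.** Theorem 4 determines the order of the minimax loss for every number of measurements. When each cohort is small, two readings of total spend already give a nearly optimal leading constant.

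Appendix A discusses related work and Appendix B contains the proofs.

## 2 Problem formulation

### 2.1 Nominal model and allocation

Fix a finite set of buckets (cohorts). We write intensities as $t=\log\alpha\in I=[t_-,t_+]$ and put $w=t_+-t_->0$. The nominal value and cost of bucket $b$ are the positive functions
$$v_b(t)=v_b(0)e^{\gamma_bt},\qquad c_b(t)=c_b(0)e^{\eta_bt},\qquad 0<\gamma_b<\eta_b .$$
The pair $\tau_b=(\gamma_b,\eta_b)$ is the *type* of $b$. For a type, set $\kappa=\eta-\gamma$ and $\epsilon=\gamma/\eta$. A quantity indexed by types may also be indexed by buckets.

The marginal cost per unit value (mCUV) is
$$m_b(t)=\frac{c_b'(t)}{v_b'(t)}=\frac{c_b(t)}{\epsilon_bv_b(t)}=m_b(0)e^{\kappa_bt}.$$
At price $\mu>0$, UVET assigns
$$\hat t_b(\mu)=\operatorname{clip}_I\Big(\kappa_b^{-1}\log\frac{\mu}{m_b(0)}\Big).$$
Consequently,
$$\hat t_b<t_+\ \Rightarrow\ m_b(\hat t_b)\ge\mu,\qquad \hat t_b>t_-\ \Rightarrow\ m_b(\hat t_b)\le\mu. \tag{1}$$

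### 2.2 Misspecification assumptions

**Admissible truths.** The true curves are $\tilde v_b=v_be^{p_b}$ and $\tilde c_b=c_be^{q_b}$. They are *admissible* if $p_b$ and $q_b$ are $\delta_1$-Lipschitz on $I$ and bounded by $\delta_0$ in absolute value. Throughout,
$$\delta_0>0,\qquad 0\le\delta_1<\min_b\eta_b .$$
True costs are then strictly increasing. True values need not be increasing, or concave in cost.

**Oracle and loss.** Let $\tilde V(\mathbf t)=\sum_b\tilde v_b(t_b)$ and $\tilde C(\mathbf t)=\sum_b\tilde c_b(t_b)$, and define
$$\mathrm{OPT}(C)=\max\{\tilde V(\mathbf t):\tilde C(\mathbf t)\le C\}.$$
The *ratio* of an allocation is $\mathrm{OPT}(C)/\tilde V(\mathbf t)$. Its *relative loss* is $1-\tilde V(\mathbf t)/\mathrm{OPT}(C)$.

**Calibration.** UVET is *calibrated* if $\tilde C(\hat{\mathbf t}(\mu))=C$. By continuity and monotonicity, this determines a unique allocation for every $C$ between the smallest and largest possible spend.

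**The earlier guarantee.** Theorem 1 of Betlei et al. (2026) concerns calibrated UVET with differentiable curves and $\delta_0=\delta_1=\delta$. It assumes that $\delta$ is sufficiently small, the oracle is interior, and each true mCUV is strictly increasing. It bounds the allocation error by $K_\alpha\delta/\min_b\kappa_b$ and the relative loss by $K_V\delta$. Both constants are unspecified and may depend on the number of buckets.

## 3 The tilted UVET approach

### 3.1 A per-bucket certificate

Let $h(x)=\min\{\delta_1x,2\delta_0\}$, the most that a log-error can change over a distance $x$. For a type $\tau$, define
$$G_\tau^\pm(x)=e^{\pm\gamma x+h(x)},\qquad P_\tau(x)=\epsilon e^{h(x)-2\delta_0}\big(e^{\eta x}-e^{h(x)}\big),\qquad N_\tau(x)=\epsilon e^{2\delta_0}\big(1-e^{-\eta x-h(x)}\big).$$
Here $G^\pm$ is the largest factor by which value can change when the intensity moves by $\pm x$. Per unit of true value and at unit mCUV, $P$ and $N$ are the spend used by an upward move and released by a downward move under the extremal errors. Both are positive for $x>0$. For $\theta\ge0$, put
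$$R_\tau^+(\theta)=\max_{0\le x\le w}\big(G^+_\tau(x)-\theta P_\tau(x)\big),\qquad R_\tau^-(\theta)=\max_{0\le x\le w}\big(G^-_\tau(x)+\theta N_\tau(x)\big),$$
and $R_\tau=\max\{R^+_\tau,R^-_\tau\}\ge1$.

**Proposition 1** (Certificate). *For every admissible truth, bucket $b$, $\mu>0$, $\theta\ge0$ and $t\in I$, the point $\hat t_b=\hat t_b(\mu)$ satisfies*
$$\tilde v_b(t)-R_b(\theta)\,\tilde v_b(\hat t_b)\le\frac\theta\mu\big(\tilde c_b(t)-\tilde c_b(\hat t_b)\big). \tag{2}$$

To match this bound, we let a bucket of type $\sigma$ move up by $s$, paid for by a bucket of type $\tau$ moving down by $r$. The resulting value ratio is
$$Q_{\sigma\tau}(s,r)=\frac{N_\tau(r)G^+_\sigma(s)+P_\sigma(s)G^-_\tau(r)}{N_\tau(r)+P_\sigma(s)}.$$

**Proposition 2** (Duality). *For every finite set of types $\Gamma$,*
$$\rho(\Gamma):=\min_{\theta\ge0}\max_{\tau\in\Gamma}R_\tau(\theta)=\max_{\sigma,\tau\in\Gamma}\ \sup_{0<s,r\le w}Q_{\sigma\tau}(s,r), \tag{3}$$
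*and some minimizer $\theta$ is positive.*

We abbreviate $\rho_\tau=\rho(\{\tau\})$.

### 3.2 Exact robustness of UVET

**Theorem 1** (Exact worst-case ratio). *Fix $I$, $\Gamma$, $\delta_0$ and $\delta_1$. For any number of buckets with types in $\Gamma$, any nominal scales and any admissible truth, calibrated UVET satisfies*
$$\mathrm{OPT}(C)\le\rho(\Gamma)\,\tilde V(\hat{\mathbf t}).$$
*No smaller constant is valid, even for two buckets.*

The allocation itself is also stable without concavity or interiority. For a type, define
$$a_\tau=2+\frac1\gamma+\frac1\eta,\qquad K_\tau=\frac{\gamma\,a_\tau^2}{2\kappa}.$$

**Proposition 3** (Allocation error). *Suppose $\delta_1<\min_b\gamma_b$, and let $W_b=2\delta_0+\log\frac{1+\delta_1/\eta_b}{1-\delta_1/\gamma_b}$. Calibrated UVET and every oracle allocation $\mathbf t^\star$ satisfy*
$$\max_b\kappa_b|t_b^\star-\hat t_b|\le2\max_bW_b .$$
*For $\delta_0=\delta_1=\delta\to0$, we have $W_b=a_b\delta+O(\delta^2)$. For each type, there are two-bucket instances that attain the bound up to $O(\delta^2)$.*

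Below, $\asymp$ means equality up to absolute multiplicative constants.

**Theorem 2** (Size of the loss).

*(a) Fix $\Gamma$ and $w$, and let $\delta_0=\delta_1=\delta\to0$. Both $\rho_\tau$ and $R_\tau(1)$ equal $1+K_\tau\delta^2+O(\delta^3)$, and*
$$\rho(\Gamma)=1+\delta^2\max_{\tau\in\Gamma}K_\tau+O(\delta^3).$$

*(b) Suppose $\delta_0\le1$ and $\eta w\le1$ for every type. With $d_\tau=\delta_1+\gamma_\tau\delta_0$,*
$$\rho(\Gamma)-1\ \asymp\ \max_{\tau\in\Gamma}\ \min\Big\{\frac{d_\tau^2}{\gamma_\tau\kappa_\tau},\ d_\tau w,\ \delta_0\Big\}.$$

*(c) For sufficiently small $\delta_0=\delta_1$, the constant $\rho(\Gamma)$ remains optimal among smooth truths with strictly increasing mCUV and an interior oracle.*

By (c), Theorem 1 is also the best possible value bound under the original hypotheses of Betlei et al.

### 3.3 Minimax optimality by tilting

A *path rule* sees the nominal model and the tolerances. It chooses a continuous, coordinatewise nondecreasing path from $(t_-,\dots,t_-)$ to $(t_+,\dots,t_+)$. For a budget $C$, it deploys the point of that path whose true spend is $C$. Calibrated UVET is a path rule.

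Let $\theta_\tau>0$ minimize the convex function $R_\tau$. **Tilted UVET** is the path rule
$$t_b^{\rm tilt}(\mu)=\hat t_b(\theta_{\tau_b}\mu).$$
It keeps the closed form of UVET and adds one scalar convex minimization per type.

**Theorem 3** (Minimax rule). *Calibrated tilted UVET satisfies*
$$\mathrm{OPT}(C)\le\sum_b\rho_{\tau_b}\,\tilde v_b(t_b^{\rm tilt}).$$
*Fix $\Gamma$, $\delta_0$ and $\delta_1$, and take the worst case over all ranges, nominal instances with types in $\Gamma$, admissible truths and budgets. The smallest worst-case ratio of any path rule is exactly*
$$\max_{\tau\in\Gamma}\ \sup_{w>0}\ \min_{\theta\ge0}R_\tau(\theta),$$
*and tilted UVET attains it.*

### 3.4 Meeting the budget with few measurements

Calibration uses the true cost curves, so we now limit access to them. Fix a nominal instance with $n\ge2$ buckets. Fix a budget $C$ such that the UVET allocation $\mathbf t^0=\hat{\mathbf t}(\mu_0)$ with nominal spend $C$ is interior. Let $V$ be its nominal value and $\omega_b=v_b(t_b^0)/V$. Order the buckets by decreasing $\omega_bK_b$ and put
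$$T_j=\sum_{b>j}\omega_bK_b .$$

Let $\delta_0=\delta_1=\delta$. A *$k$-reading rule* is deterministic and knows the nominal model, $\delta$ and $C$. It learns the exact values of $k$ adaptively chosen linear functionals of the true curves, such as total spend or total value at trial allocations. Its output must have true spend at most $C$ for every admissible truth. Let $\ell_k(\delta)$ be the infimum, over such rules, of the worst-case relative loss.

**Theorem 4** (Value of measurements). *As $\delta\to0$, with constants depending on the instance and on $k$:*

*(a) $\ell_0(\delta)=\dfrac{2C}{\mu_0V}\,\delta+O(\delta^2)$.*

*(b) $\ell_k(\delta)=\Theta(\delta^2)$ for every $k\ge1$.*

*(c) $T_{k+1}\delta^2-O(\delta^3)\le\ell_k(\delta)\le T_0\delta^2+O(\delta^3)$ for every $k\ge2$.*

*UVET achieves the upper bounds with at most two readings of total spend, each taken at an allocation within budget.*

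For $n$ identical buckets, $T_{k+1}/T_0=1-(k+1)/n$ whenever $k<n$. Thus $o(n)$ arbitrary linear measurements improve the leading constant by only a vanishing fraction over two spend readings.

## 4 Examples

**Elasticities from UVET-benchmark.** The leaves in Table 16 of Betlei et al. have $w=\log1.5$ and $\eta\le1.316$, so they meet the range condition of Theorem 2(b). The most responsive leaf, $(\gamma,\eta)=(0.359,1.316)$, has $K\approx5.8$. The least responsive, $(0.020,1.003)$, has $K\approx28.6$. For that leaf, the earlier proof takes $\delta\le\gamma/2=0.01$, while Theorem 1 covers every $\delta<1.003$.

**Tilting can improve the leading term.** Take $w=2$, $\delta_0=\delta_1=\delta\to0$, and the types $\sigma=(1/2,1)$ and $\tau=(\delta,1)$. Uniformly on $[0,2]$,
$$G_\tau^-=1,\qquad N_\tau=\delta(1-e^{-x})+O(\delta^2),\qquad G_\tau^+-\tfrac34P_\tau=1+\delta\big(2x-\tfrac34(e^x-1)\big)+O(\delta^2).$$
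The last bracket has maximum $2\log\frac83-\frac54<0.72$, and $\frac34(1-e^{-2})<0.72$. Since $\rho_\sigma=1+O(\delta^2)$, tilted UVET has ratio at most $1+0.72\delta$ for small $\delta$.

On the other hand, $P_\sigma(\sqrt\delta)$ and $G_\sigma^+(\sqrt\delta)-1$ are both asymptotic to $\sqrt\delta/2$. Hence $Q_{\sigma\tau}(\sqrt\delta,2)-1\sim(1-e^{-2})\delta$, and the worst-case ratio of plain UVET eventually exceeds $1+0.86\delta$.

## 5 Discussion

**When a linear loss is real.** For $w$ and $\eta$ of order one and $\delta_0=\delta_1=\delta$, Theorem 2(b) gives a loss of order $\min\{\delta^2/(\gamma\kappa),\delta\}$. The calibrated loss is therefore linear only when $\gamma\kappa$ is at most of order $\delta$. This happens when value barely responds or when returns barely diminish. Theorem 4(a) identifies a second source of linear loss: the reserve needed to respect a hard budget without feedback.

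**Number of cohorts.** At fixed tolerances and types, adding buckets never weakens Theorem 1. A finer partition affects the guarantee only through its exponents and the accuracy of its fits.

## 6 Conclusion

The worst-case ratio of mCUV equalization under misspecification is given exactly by (3). For fixed exponents, the loss is quadratic in the error. A per-type price tilt makes the rule minimax, and two spend readings recover the calibrated guarantee to second order.

**Limitations.** The partition is fixed, so we give no guarantee for greedy tree growth. Tilting requires known tolerances. The lower bounds concern deterministic rules, and readings are noiseless. Theorem 3 is minimax over all ranges, and we do not claim optimality on each fixed range. With few buckets, the constants in Theorem 4(c) do not match.

## References

Akerlof, G. A. and Yellen, J. L. (1985). Can small deviations from rationality make significant differences to economic equilibria? *American Economic Review*, 75(4).

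Albrecht, B. C., Tabarrok, A., and Whitmeyer, M. (2026). Chaos and misallocation under price controls. arXiv:2602.12066.

Bakhvalov, N. S. (1971). On the optimality of linear methods for operator approximation in convex classes of functions. *USSR Computational Mathematics and Mathematical Physics*, 11(4).

Betlei, A., Vladimirova, M., Girou, V., and Rahier, T. (2026). UVET: A partitioning approach for continuous treatment assignment at scale. *NeurIPS*.

Bonnans, J. F. and Shapiro, A. (2000). *Perturbation Analysis of Optimization Problems*. Springer.

Cargo, G. T. and Shisha, O. (1962). Bounds on ratios of means. *Journal of Research of the National Bureau of Standards*, 66B.

Chandan, R., Paccagnan, D., and Marden, J. R. (2019). When smoothness is not enough: Toward exact quantification and optimization of the price-of-anarchy. arXiv:1904.10915.

Chintagunta, P. K. (1993). Investigating the sensitivity of equilibrium profits to advertising dynamics and competitive effects. *Management Science*, 39(9).

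Hsieh, C.-T. and Klenow, P. J. (2009). Misallocation and manufacturing TFP in China and India. *Quarterly Journal of Economics*, 124(4).

Kleer, P. and Schäfer, G. (2016). The impact of worst-case deviations in non-atomic network routing games. arXiv:1605.01510.

Pietsch, A. (1974). $s$-numbers of operators in Banach spaces. *Studia Mathematica*, 51.

Roughgarden, T. (2003). The price of anarchy is independent of the network topology. *Journal of Computer and System Sciences*, 67(2).

Stesin, M. I. (1975). Aleksandrov widths of finite-dimensional sets and classes of smooth functions. *Doklady Akademii Nauk SSSR*, 220.

Ye, Z. and Yoganarasimhan, H. (2026). Rectification difficulty and optimal sample allocation in LLM-augmented surveys. arXiv:2604.17267.

Zhao, T. and Ren, Z. (2026). Beyond the log-linear frontier: Pre-asymptotic analysis of finite-budget neural scaling laws. arXiv:2611.13534.

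## A Related Work

The allocation rule and the misspecification model are those of Betlei et al. (2026). Four other lines of work supply nearby results or ideas used here.

**Second-order losses.** That small decision errors have a quadratic cost is classical (Akerlof and Yellen, 1985; Bonnans and Shapiro, 2000). The idea appears as the flat maximum principle in marketing (Chintagunta, 1993) and in variance formulas for misallocation (Hsieh and Klenow, 2009). Zhao and Ren (2026) prove a quadratic regret bound for compute allocation under strong convexity. The exponent two is therefore expected under regularity. We add the exact constant at finite error, validity without that regularity, and lower bounds for other rules.

**Sharp misallocation bounds.** With one type, $\delta_1=0$ and an unrestricted range, the problem reduces to bounding a ratio of power means. Cargo and Shisha (1962) solved that problem, and we claim no novelty for this case. Ye and Yoganarasimhan (2026) give a related sharp $\cosh^2$ bound for square-root sample allocation. Albrecht et al. (2026) bound the welfare loss of an observed allocation through a scalar shadow price and piecewise-linear extremal demands. Our extremal errors have a similar shape. Their demands are monotone and their resource constraint is known, whereas here the constraint is itself misspecified and the true problem may be nonconcave.

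**Smoothness arguments.** Summing a per-resource inequality and matching it with a two-resource example follows the pattern of Roughgarden (2003). Kleer and Schäfer (2016) treat perturbed latencies, and Chandan et al. (2019) optimize such certificates to design local rules. Tilting applies the same design idea to (2).

**Linear information.** The lower bounds in Theorem 4 use the symmetric-input argument of Bakhvalov (1971). They also use the cube-vertex argument behind the width formulas of Pietsch (1974) and Stesin (1975).

## B Theoretical Properties

### B.1 Certificate and duality

*Proof of Proposition 1.* Drop the index $b$, and write $R=R_b(\theta)$ and $v=v(\hat t)$. Define
$$\bar P(s)=e^{\delta_0-h(s)}P(s)=\epsilon e^{-\delta_0}\big(e^{\eta s}-e^{h(s)}\big),\qquad \bar N(r)=e^{-\delta_0}N(r)=\epsilon e^{\delta_0}\big(1-e^{-\eta r-h(r)}\big).$$
The case $t=\hat t$ follows from $R\ge1$.

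**Step 1 (upward moves).** Let $t=\hat t+s$ with $s>0$. Since $|p(t)-p(\hat t)|\le h(s)$ and $G^+(s)-R\le\theta P(s)$,
$$\frac{\tilde v(t)-R\tilde v(\hat t)}v=e^{p(t)}\big(e^{\gamma s}-Re^{p(\hat t)-p(t)}\big)\le e^{p(t)-h(s)}\big(G^+(s)-R\big)\le\theta\bar P(s).$$
By (1), $c(\hat t)\ge\mu\epsilon v$. Therefore
$$\frac{\tilde c(t)-\tilde c(\hat t)}{\mu v}\ge\epsilon e^{q(t)}\big(e^{\eta s}-e^{q(\hat t)-q(t)}\big)\ge\bar P(s).$$
These two bounds give (2).

**Step 2 (downward moves).** Let $t=\hat t-r$ with $r>0$. Since $R-G^-(r)\ge\theta N(r)$,
$$\frac{R\tilde v(\hat t)-\tilde v(t)}v\ge e^{p(\hat t)}\big(R-G^-(r)\big)\ge\theta\bar N(r).$$
By (1), $c(\hat t)\le\mu\epsilon v$. Therefore
$$\frac{\tilde c(\hat t)-\tilde c(t)}{\mu v}\le\epsilon e^{q(\hat t)}\big(1-e^{-\eta r+q(t)-q(\hat t)}\big)\le\bar N(r).$$
Again (2) follows. □

*Proof of Proposition 2.* Let $Q^*$ be the right side of (3).

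**Step 1 (weak duality).** The number $Q_{\sigma\tau}(s,r)$ is the average of $G^+_\sigma(s)-\theta P_\sigma(s)$ and $G^-_\tau(r)+\theta N_\tau(r)$ with weights proportional to $N_\tau(r)$ and $P_\sigma(s)$. Hence $Q^*\le\max_\tau R_\tau(\theta)$ for every $\theta\ge0$.

**Step 2 (a positive multiplier).** For $x>0$ we have $G_\tau^+(x)>G_\tau^-(x)$, so $Q^*\ge Q_{\tau\tau}(x,x)>G_\tau^-(x)$. As $x\to0$, the numerator of $Q_{\tau\tau}(x,x)-1$ is
$$\epsilon x^2\big[e^{2\delta_0}(\eta+\delta_1)(\gamma+\delta_1)-e^{-2\delta_0}(\eta-\delta_1)(\gamma-\delta_1)\big]+O(x^3).$$
The bracket is positive, so $Q^*>1=G^-_\tau(0)$. Thus $Q^*-G_\tau^-$ has a positive minimum on $[0,w]$, and
$$\theta:=\min_{\tau\in\Gamma}\inf_{0<r\le w}\frac{Q^*-G^-_\tau(r)}{N_\tau(r)}$$
is positive and finite. By construction, $R^-_\tau(\theta)\le Q^*$ for every $\tau$.

**Step 3 (the upward branch).** The inequality $Q_{\sigma\tau}(s,r)\le Q^*$ rearranges to
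$$\frac{G^+_\sigma(s)-Q^*}{P_\sigma(s)}\le\frac{Q^*-G^-_\tau(r)}{N_\tau(r)}.$$
Taking the infimum over $\tau$ and $r$ gives $R_\sigma^+(\theta)\le Q^*$. □

### B.2 Exact ratio and allocation error

**Extremal profiles.** The *up profile* at $(u,s)$ and the *down profile* at $(u,r)$ are, respectively,
$$p(t)=\delta_0-h(s)+h\big(\operatorname{clip}_{[0,s]}(t-u)\big),\qquad p(t)=-\delta_0+h\big(\operatorname{clip}_{[0,r]}(u-t)\big),$$
each with $q=-p$. Both are admissible. Substituting and using $c=\epsilon mv$ gives
$$\begin{aligned}\text{up:}\quad&\tilde v(u+s)=G^+(s)\,\tilde v(u),&\quad\tilde c(u+s)-\tilde c(u)&=m(u)\,\tilde v(u)\,P(s),\\ \text{down:}\quad&\tilde v(u-r)=G^-(r)\,\tilde v(u),&\quad\tilde c(u)-\tilde c(u-r)&=m(u)\,\tilde v(u)\,N(r).\end{aligned}\tag{4}$$

*Proof of Theorem 1.*

**Step 1 (upper bound).** Take a minimizer $\theta$ in (3) and sum (2) over buckets at an oracle allocation. The right side is at most zero, because UVET spends $C$ and the oracle spends at most $C$.

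**Step 2 (two buckets).** Fix $\sigma,\tau\in\Gamma$ and $s,r\in(0,w]$. Give bucket 1 type $\sigma$ and the up profile at $(t_-,s)$. Give bucket 2 type $\tau$ and the down profile at $(t_+,r)$. Choose the nominal scales so that
$$m_1(t_-)=m_2(t_+)=1,\qquad\tilde v_1(t_-)=N_\tau(r),\qquad\tilde v_2(t_+)=P_\sigma(s).$$
At $\mu=1$, UVET chooses $(t_-,t_+)$. Let $C$ be its true spend. By (4), the allocation $(t_-+s,t_+-r)$ also spends $C$ and has $Q_{\sigma\tau}(s,r)$ times the value. Proposition 2 completes the proof. □

*Proof of Proposition 3.*

**Step 1 (marginal returns).** Almost everywhere,
$$m_b\frac{\tilde v_b'}{\tilde c_b'}=e^{p_b-q_b}\,\frac{1+p_b'/\gamma_b}{1+q_b'/\eta_b}\in[e^{-W_b},e^{W_b}].\tag{5}$$
The upper bound uses $\frac{1+\delta_1/\gamma}{1-\delta_1/\eta}\le\frac{1+\delta_1/\eta}{1-\delta_1/\gamma}$. True values are strictly increasing, so the oracle spends exactly $C$.

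**Step 2 (exchange).** If $\mathbf t^\star\ne\hat{\mathbf t}$, some bucket has $t_i^\star>\hat t_i$ and another has $t_j^\star<\hat t_j$. For any such pair, transfer a small amount of the oracle's spend from $i$ to $j$. This cannot raise total value. Integrating (5) and letting the amount tend to zero gives
$$m_i(t_i^\star)\le e^{W_i+W_j}m_j(t_j^\star).$$
By (1), $m_i(\hat t_i)\ge\mu\ge m_j(\hat t_j)$. Hence
$$\kappa_i(t_i^\star-\hat t_i)+\kappa_j(\hat t_j-t_j^\star)\le W_i+W_j .$$
Every displaced bucket belongs to such a pair, which proves the bound.

**Step 3 (sharpness).** Fix a type and put $M=1+2a/\kappa$. Give two buckets the up profile at $(t_-,M\delta)$ and the down profile at $(t_+,M\delta)$. Set $m_1(t_-)=m_2(t_+)=1$, $v_1(t_-)=\delta$, $v_2(t_+)=1$ and $C=\tilde C(t_-,t_+)$.

For small $\delta$, Step 2 places the oracle at $(t_-+s,t_+-r)$ with $s,r<M\delta$. On these ranges the curves are smooth, and their log marginal returns $\log(\tilde v'/\tilde c')$ are
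$$a\delta-\kappa s+O(\delta^2)\qquad\text{and}\qquad-a\delta+\kappa r+O(\delta^2).$$
The first is larger at $s=r=0$, so the oracle has $s,r>0$ and equalizes them. Thus $\kappa(s+r)=2a\delta+O(\delta^2)$. Budget balance gives $r=O(\delta s)$, so $\kappa s=2a\delta+O(\delta^2)$. □

### B.3 Size of the loss

*Proof of Theorem 2.*

**Step 1 (reduction to $\theta=1$).** The function $R^+_\tau$ is nonincreasing and $R^-_\tau$ is nondecreasing. Therefore
$$\min\{R^+_\tau(1),R^-_\tau(1)\}\le\rho_\tau\le R_\tau(1),\qquad\max_\tau\rho_\tau\le\rho(\Gamma)\le\max_\tau R_\tau(1).$$
For (a) and (b), it suffices to estimate both $R^\pm_\tau(1)$.

**Step 2 (an exact decomposition).** Write $h=h(x)$. Then $G^+-P=1-D^++E^+$ and $G^-+N=1-D^-+E^-$, where
$$D^+=\gamma\int_0^x(e^{\eta y}-e^{\gamma y})\,dy,\qquad D^-=\gamma\int_0^x(e^{-\gamma y}-e^{-\eta y})\,dy,$$
$$E^+=e^{\gamma x}(e^h-1)+\epsilon(1-e^{h-2\delta_0})(e^{\eta x}-1)+\epsilon e^{h-2\delta_0}(e^h-1),$$
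$$E^-=e^{-\gamma x}(e^h-1)+\epsilon(e^{2\delta_0}-1)(1-e^{-\eta x})+\epsilon e^{2\delta_0-\eta x}(1-e^{-h}).$$
Every summand of $E^\pm$ is nonnegative. By the mean value theorem,
$$e^{-\eta x}\,\frac{\gamma\kappa x^2}2\le D^\pm\le e^{\eta x}\,\frac{\gamma\kappa x^2}2.\tag{6}$$

**Step 3 (small errors).** In (a), $E^\pm=O(\delta x)$ uniformly on $[0,w]$. By (6), every maximizer of $E^\pm-D^\pm$ is $O(\delta)$. For $x=O(\delta)$ we have $h=\delta x$, and since $1+2\gamma+\epsilon=\gamma a$,
$$E^\pm-D^\pm=\gamma a\delta x-\tfrac12\gamma\kappa x^2+O(\delta^3).$$
The quadratic peaks at $x=a\delta/\kappa$ with value $K\delta^2$. This proves (a).

**Step 4 (uniform estimate).** In (b), $h\le2\delta_0\le2$ and $\gamma x\le\eta x\le1$. Hence $D^\pm\asymp\gamma\kappa x^2$, and
$$E^-\asymp h+\gamma\delta_0x,\qquad E^+\asymp h+\gamma x(2\delta_0-h).$$
The last expression lies between $\max\{h,2\gamma\delta_0x\}$ and $h+2\gamma\delta_0x$. Also, $h+\gamma\delta_0x$ lies between $\min\{dx,2\delta_0\}$ and $\min\{dx,3\delta_0\}$. So $E^\pm\asymp\min\{dx,\delta_0\}$.

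For constants $A,B>0$, consider the maximum over $[0,w]$ of
$$A\min\{dx,\delta_0\}-B\gamma\kappa x^2 .$$
It is at most $\min\{A^2d^2/(4B\gamma\kappa),\,Adw,\,A\delta_0\}$. It is at least $Adx_0/2$, where $x_0=\min\{Ad/(2B\gamma\kappa),\,w,\,\delta_0/d\}$. This proves (b).

**Step 5 (smooth concave examples).** The two profiles in the proof of Theorem 1 are concave on $I$. Replace each $p$ by its Bernstein polynomial on $I$, and keep $q=-p$. Bernstein polynomials preserve bounds, Lipschitz constants, concavity and endpoint values, and they converge uniformly. For $\delta<\min\{\gamma,\kappa/2\}$, the true log mCUV then has derivative
$$\kappa-2p'-p''\Big(\frac1{\eta-p'}+\frac1{\gamma+p'}\Big)>0.$$
The budget and the value of UVET are unchanged. For $0<s'<s$, the allocation $(t_-+s',t_+-r)$ was strictly within budget, so it remains feasible at high degree. Letting the degree grow and then $s'\uparrow s$ shows that the ratios have lower limit at least $Q_{\sigma\tau}(s,r)$.

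Since $\rho(\Gamma)>1$, only ratios above one matter. For these, the oracle moves both coordinates. By Proposition 3, it moves each by less than $w$ when $\delta$ is small, so it is interior. □

### B.4 Minimax optimality

*Proof of Theorem 3.*

**Step 1 (upper bound).** Apply (2) to bucket $b$ with multiplier $\theta_{\tau_b}$ and price $\theta_{\tau_b}\mu$. Every bucket then has the same coefficient $1/\mu$ on cost. Summing at an oracle allocation gives the stated inequality.

**Step 2 (a hard nominal instance).** Fix a path rule, a type $\tau$, and $s,r>0$ with $Q=Q_{\tau\tau}(s,r)>1$. By Proposition 2, it suffices to show that the rule's worst-case ratio is at least $Q$. If $G^+(s)<G^-(r)$, replacing $s$ by $r$ increases $Q$. We may thus assume
$$\theta:=\frac{G^+(s)-Q}{P(s)}=\frac{Q-G^-(r)}{N(r)}\ge0.$$

Take $n$ identical buckets with $v_b=e^{\gamma t}/n$ and $c_b=e^{\eta t}/n$ on $[-H,H]$. The rule's path contains a point $\mathbf u$ of nominal spend 1. If its nominal value is at most $1/Q$, take the nominal truth and $C=1$. The allocation $\mathbf 0$ has value 1, so the ratio is at least $Q$. Assume from now on that the nominal value of $\mathbf u$ exceeds $1/Q$.

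**Step 3 (discarding the boundary).** Call $b$ *central* if $-H+r\le u_b\le H-s$. The other buckets have total nominal value at most
$$\xi_H=e^{-\gamma(H-r)}+e^{-\kappa(H-s)}.$$
The second term uses $v_b=c_be^{-\kappa u_b}$ and $\sum_bc_b(u_b)=1$. For large $H$, central buckets therefore exist. Give all other buckets their nominal curves and leave them at $u_b$.

**Step 4 (sorting).** Number the central buckets by increasing $u_b$. Below, $v_b$ and $m_b$ are evaluated at $u_b$, and $\bar P=\bar P(s)$ and $\bar N=\bar N(r)$ are as in Appendix B.1. Put
$$Z_j=\sum_{b<j}m_bv_b\bar P-\sum_{b\ge j}m_bv_b\bar N.$$
This sequence is negative at $j=1$ and positive after the last central bucket. Let $j$ be the last index with $Z_j\le0$. Then $Z_j\ge-m_jv_j(\bar P+\bar N)$.

Give each $b<j$ the up profile at $(u_b,s)$ and each $b\ge j$ the down profile at $(u_b,r)$. Set $C=\tilde C(\mathbf u)$, so that the rule deploys $\mathbf u$. Let $\mathbf t$ move the first group up by $s$ and the second down by $r$. By (4), $\mathbf t$ spends $C+Z_j\le C$.

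**Step 5 (comparing values).** By (4), the central buckets contribute
$$\theta\Big(\sum_{b<j}v_b\bar P-\sum_{b\ge j}v_b\bar N\Big)$$
to $\tilde V(\mathbf t)-Q\tilde V(\mathbf u)$. This is at least $\theta Z_j/m_j$, because $m_b$ is nondecreasing in $b$. Hence
$$\tilde V(\mathbf t)-Q\tilde V(\mathbf u)\ge-\theta(\bar P+\bar N)\frac{e^{\gamma H}}n-(Q-1)\xi_H .$$
Finally, $\tilde V(\mathbf u)\ge e^{-\delta_0}/Q$. Letting $n\to\infty$ and then $H\to\infty$ proves the claim. □

### B.5 Few measurements

*Proof of Theorem 4.* Throughout, $\delta$ is sufficiently small.

**Step 1 (safe calibration).** Parametrize the UVET path by its nominal spend $S\in[S_{\min},S_{\max}]$, and let $\tilde S(S)$ be the true spend. Put $\beta_\pm=e^{\pm\delta}(1\pm\delta/\min_b\eta_b)$. The path is monotone and $\tilde c_b'/c_b'\in[\beta_-,\beta_+]$ almost everywhere. So all difference quotients of $\tilde S$ lie in $[\beta_-,\beta_+]$. Define
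$$S_0=e^{-\delta}C,\qquad\Delta_j=C-\tilde S(S_j),\qquad S_{j+1}=S_j+\Delta_j/\beta_+ .$$
Computing $S_k$ takes $k$ readings.

Interiority gives $S_0>S_{\min}$ and $\tilde S(S_{\max})\ge C$. The latter implies $\Delta_j\le\beta_+(S_{\max}-S_j)$, so the iterates stay in range. By induction,
$$0\le\Delta_0\le2\delta C,\qquad0\le\Delta_{j+1}\le(1-\beta_-/\beta_+)\Delta_j .$$
Every iterate is thus within budget, and $\Delta_k=O(\delta^{k+1})$.

**Step 2 (upper bounds).** Since $S_k=C+O(\delta)$, the corresponding allocation is $\hat{\mathbf t}=\mathbf t^0+O(\delta)$ and its price is $\mu_k=\mu_0+O(\delta)$. Sum (2) with $\theta=1$ and apply Theorem 2(a):
$$0\le\mathrm{OPT}(C)-\tilde V(\hat{\mathbf t})\le VT_0\delta^2+\frac{\Delta_k}{\mu_k}+O(\delta^3).$$
In particular, $\mathrm{OPT}(C)=V+O(\delta)$ uniformly over admissible truths. Dividing by $\mathrm{OPT}(C)$ and taking $k=0,1,2$ gives all the upper bounds.

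**Step 3 (no readings).** Let $U(S)$ be the optimal nominal value at spend $S$. Near $C$, the UVET path attains it (Betlei et al., 2026, Proposition 2), so $U$ is smooth there and $U'(C)=1/\mu_0$. Feasibility for the truth $\tilde c=e^\delta c$ forces the rule's nominal spend to be at most $e^{-\delta}C$. For the truth $\tilde v=v$, $\tilde c=e^{-\delta}c$, its relative loss is then at least
$$1-\frac{U(e^{-\delta}C)}{U(e^\delta C)}=\frac{2C}{\mu_0V}\delta+O(\delta^2).$$
This proves (a).

**Step 4 (invisible perturbations).** Run a $k$-reading rule on the nominal truth and record its $k$ functionals. Its output has nominal value at most $V$.

Suppose these functionals vanish on an additive perturbation of the curves, and that both signs of the perturbation are admissible. By induction on the readings, the rule returns the same allocation under both signs. Its two true values sum to at most $2V$. One of its two absolute losses is therefore at least
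$$\tfrac12(\mathrm{OPT}_++\mathrm{OPT}_-)-V.\tag{7}$$

**Step 5 (the order $\delta^2$).** Let $\xi=\zeta\delta$, with a constant $\zeta>0$ chosen below. Let $\phi_0,\dots,\phi_k$ be tents of height $\xi$ and slopes $\pm1$, supported on consecutive intervals of length $2\xi$ starting at $t_1^0$. Perturb only the first value curve:
$$\tilde v_1=v_1\Big(1\pm\frac\delta2\sum_{j=0}^kz_j\phi_j\Big).$$
Some nonzero $z\in\mathbb R^{k+1}$ is invisible to the $k$ functionals. Scale it so that $z_i=\|z\|_\infty=1$ for some $i$. Both signs are then admissible.

The perturbation vanishes at $\mathbf t^0$, so $\mathrm{OPT}_-\ge V$. For the plus sign, move bucket 1 to the peak of $\phi_i$ and lower bucket 2 to preserve spend. Nominal marginal returns agree at $\mathbf t^0$, so nominal value falls by at most $L\xi^2$, where $L>0$ depends only on the instance and $k$. The tent adds at least $\omega_1V\delta\xi/2$. With $\zeta=\omega_1V/(4L)$,
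$$\mathrm{OPT}_+\ge V+\tfrac14\omega_1V\zeta\delta^2 .$$
Now (7) proves (b).

**Step 6 (an invisible vertex).** Put
$$M=1+\max_b\frac{a_b}{\kappa_b},\qquad\delta'=\frac{\delta}{(1+\delta)(1+M\delta)},\qquad g(x)=\delta'\big(1+\operatorname{clip}_{[-M\delta,M\delta]}(x)\big).$$
For $z\in[-1,1]^n$, define
$$\tilde v_b(t)=v_b(t)\big(1+z_bg(t-t_b^0)\big),\qquad\tilde c_b(t)=c_b(t)\big(1-z_bg(t-t_b^0)\big).$$
Since $|g|\le\delta/(1+\delta)$, the log-errors are at most $\log(1+\delta)\le\delta$ in absolute value. Their Lipschitz constants are at most $\delta'(1+\delta)\le\delta$. So these truths are admissible.

Impose on $z$ the $k$ homogeneous equations that make the perturbation invisible, together with
$$\sum_b\omega_b\Big(\frac{\gamma_ba_b}{\kappa_b}-\epsilon_b\Big)z_b=0.\tag{8}$$
The solutions in the cube form a nonempty symmetric polytope. Take a vertex $z$. At least $n-k-1$ of its coordinates equal $\pm1$, so $\sum_b\omega_bK_bz_b^2\ge T_{k+1}$.

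**Step 7 (the oracle's gain).** Set $x_b=z_ba_b\delta/\kappa_b$. Using $c_b(t_b^0)=\mu_0\epsilon_b\omega_bV$ and (8),
$$\frac{\tilde C(\mathbf t^0+\mathbf x)-C}{\mu_0V}=\sum_b\omega_b(\gamma_bx_b-\epsilon_bz_b\delta)+O(\delta^2)=O(\delta^2).$$
Changing $x_1$ by $O(\delta^2)$ makes the spend exactly $C$ and keeps $|x_b|\le M\delta$. At this allocation $\tilde V=\tilde V-(\tilde C-C)/\mu_0$, so
$$\begin{aligned}\frac{\tilde V-V}V&=\sum_b\omega_b\Big[e^{\gamma_bx_b}-1-\epsilon_b(e^{\eta_bx_b}-1)+z_b\delta'(1+x_b)\big(e^{\gamma_bx_b}+\epsilon_be^{\eta_bx_b}\big)\Big]\\&=\sum_b\omega_b\Big[z_b\delta'(1+\epsilon_b)+z_b\delta\gamma_ba_bx_b-\tfrac12\gamma_b\kappa_bx_b^2\Big]+O(\delta^3)\\&=\delta'\sum_b\omega_b(1+\epsilon_b)z_b+\delta^2\sum_b\omega_bK_bz_b^2+O(\delta^3).\end{aligned}$$
The same calculation applies to $-z$, and the linear terms cancel in (7). One of the two absolute losses is therefore at least $VT_{k+1}\delta^2-O(\delta^3)$. Dividing by $\mathrm{OPT}(C)=V+O(\delta)$ proves (c). □
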